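# Sharp Limits of Piecewise-Linear Reductions in Network Revenue Management with Multiple Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every product has one operational mode, the separable piecewise-linear approximate linear program (ALP) of network revenue management has an exact compact reformulation, called a reduction. We determine how much of this result survives when products have several modes. Let all resources have capacity $k$, and let $\gamma_k=1-\Theta(1/\sqrt k)$ be the tight constant of the $k$-unit prophet inequality relative to its fluid bound. We show that the worst-case ratio between the reduction and the ALP is exactly $1/\gamma_k$, the same as for the deterministic linear program. Two modes per product attain this ratio up to a factor $k/(k+1)$. If the number and size of the modes are unrestricted, no polynomial-time upper bound on the optimal revenue guarantees a smaller constant ratio unless P = NP. In particular, no efficient cutting plane method does. For flexible products with two single-resource modes, both the worst-case gap and the inapproximability are still of order $1/\sqrt k$.

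*Key words:* piecewise-linear approximation, network revenue management, multiple operational modes, prophet inequalities, hardness of approximation

## 1. Introduction and Literature Review

In network revenue management, a company sells products that draw on shared resources, and it must answer each request before it knows the later ones. The dynamic program for this problem is too large to solve. Tractable upper bounds are therefore used to derive controls and to judge them.

The simplest bound is the deterministic linear program (DLP). Tighter bounds come from approximate linear programs (ALPs), which restrict the value function to be affine (Adelman, 2007) or separable piecewise-linear (Farias and van Roy, 2007; Meissner and Strauss, 2012). For choice models, Kunnumkal and Talluri (2016b) show that the affine ALP improves on the DLP by a factor of at most $1+1/k$, where $k$ is the smallest capacity. For the piecewise-linear ALP, they bound the factor by two.

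The piecewise-linear ALP has exponentially many constraints. With independent demand and one resource bundle per product, however, it equals the Lagrangian relaxation of Topaloglu (2009) and has an exact compact *reduction* (Vossen and Zhang, 2015; Kunnumkal and Talluri, 2016a). Under logit choice it is NP-hard to compute (Kunnumkal and Talluri, 2019). For general weakly coupled dynamic programs, Brown and Zhang (2023) give conditions under which the ALP and the Lagrangian relaxation are close.

Sayah (2015) lets the seller serve a product by any of several resource bundles, called *modes*. He observes that the affine reduction then ceases to be exact, and he recovers part of the loss with odd-cycle cuts. He closes by suggesting stronger cuts and by remarking that the analysis carries over to the piecewise-linear approximation. This raises two questions. How much of the piecewise-linear improvement over the DLP does a reduction retain, and how much can efficient strengthening restore? To our knowledge, no sharp answer to either question was known.

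We show that in the worst case the answer to both is none. Let all capacities equal $k$, and let $\gamma_k$ be the $k$-unit constant of Jiang *et al.* (2022), defined in Section 4.1. Our contributions are the following.

- The DLP is within a factor $1/\gamma_k$ of the piecewise-linear ALP (Theorem 1). In our model, this replaces the factor two by the exact capacity-dependent constant.
- The reduction has the same worst-case ratio. With at most $O\ge2$ modes per product, its worst-case ratio is at least $\frac{(O-1)k}{(O-1)k+1}\cdot\frac1{\gamma_k}$ (Theorem 2).
- For large $k$, the reduction can miss almost all of the improvement even with two-mode flexible products and a number of resources independent of $k$ (Theorem 3). With two single-resource modes, the gap and the inapproximability remain of order $1/\sqrt k$ (Theorem 4).
- For unrestricted modes, it is NP-hard to guarantee any constant ratio below $1/\gamma_k$ (Theorem 5).

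Under stationary demand, the sharp constant is $1-e^{-k}k^k/k!$ in place of $\gamma_k$.

Several of our tools are borrowed. The single-resource policies come from the magician's problem of Alaei (2014), and Lemma 4 extends his invariant to concave acceptance rules. Theorem 5 uses partition systems in the style of Feige (1998), which Barman *et al.* (2022) adapted to obtain the stationary constant for a covering problem. The construction in Theorem 4 resembles the one used by Teng and Yang (2026) for online matching.

Section 2 states the model and Section 3 the bounds. Section 4 determines the gap between ALP and reduction. Section 5 treats restricted product designs, and Section 6 proves the hardness threshold. Section 7 concludes.

## 2. Problem Formulation

We use the model of Sayah (2015). There are resources $\mathcal I=\{1,\dots,m\}$ with integer capacities $c_i\ge1$. A mode $o$ is a nonempty subset of $\mathcal I$. Product $j$ has a fare $f_j\ge0$ and a set of modes $\mathcal M_j$. In each period $t=1,\dots,\tau$, independently of the past, at most one request arrives, and it is for product $j$ with probability $p_{jt}$. Demand is *stationary* if $p_{jt}$ does not depend on $t$.

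The state $x\in\prod_i\{0,\dots,c_i\}$ lists the remaining capacities. Mode $o$ is *available* if $x_i\ge1$ for all $i\in o$. A feasible action $u$ assigns to each product $j$ either an available mode $u_j\in\mathcal M_j$ or rejection. An accepted request earns $f_j$ and immediately consumes one unit of every resource in $u_j$. The maximum expected revenue is $V^{\rm DP}$.

## 3. Upper Bounds from Linear Programming

### 3.1. The DLP Bound

The DLP is

$$V^{\rm DLP}=\max_{w\ge0}\Big\{\sum_{j}\sum_{o\in\mathcal M_j}f_jw_{jo}:\ \sum_j\sum_{o\in\mathcal M_j:\,i\in o}w_{jo}\le c_i\ \ \forall i,\quad \sum_{o\in\mathcal M_j}w_{jo}\le\sum_tp_{jt}\ \ \forall j\Big\}.\tag{1}$$

### 3.2. The Piecewise-Linear ALP Bound

Write $\Delta v(l)=v(l)-v(l-1)$ and $z^+=\max(z,0)$. The bound $V^{\rm PL}$ is the minimum of $v_1(c)$ over all separable functions $v_t(x)=\sum_iv_{it}(x_i)$ with $v_{i,\tau+1}=0$ such that

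$$v_t(x)-v_{t+1}(x)\ \ge\ \sum_jp_{jt}\max_{o\in\mathcal M_j\text{ available}}\Big(f_j-\sum_{i\in o}\Delta v_{i,t+1}(x_i)\Big)^+\qquad\forall t,x.\tag{2}$$

An empty maximum is zero. Additive constants can be absorbed into the $v_{it}$.

A *flow* is a sequence $P_1,\dots,P_\tau$ of distributions on feasible state-action pairs with two properties. Under $P_1$, the state is $c$. For every $i$ and $t<\tau$, the law of $x_i$ under $P_{t+1}$ equals the law of the capacity of $i$ after one period started from $P_t$. Only the marginals are carried forward, so the resources may be coupled anew in each period.

If (2) is written with one constraint per feasible action, the dual feasible solutions are exactly the flows. Hence $V^{\rm PL}$ is the largest total expected revenue of a flow.

### 3.3. The Reduction-Based Bound

Sayah (2015) does not write out the piecewise-linear reduction, so we state it here. The nonnegative variables $y_{itl}$, $q_{jot}$ and $z_{joitl}$ represent the period-$t$ probabilities of the events $\{x_i=l\}$, $\{u_j=o\}$ and their intersection. The variable $z_{joitl}$ is present for $i\in o$ and $1\le l\le c_i$, and it is zero otherwise. The reduction is

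$$V^{\rm PLR}=\max\ \sum_{t,j}\sum_{o\in\mathcal M_j}p_{jt}f_jq_{jot}\tag{3a}$$

subject to $y_{i1l}=\mathbb 1\{l=c_i\}$ and

$$y_{i,t+1,l}=y_{itl}-\sum_jp_{jt}\sum_{o\in\mathcal M_j}(z_{joitl}-z_{joit,l+1})\qquad\forall i,t,l,\tag{3b}$$

$$\sum_lz_{joitl}=q_{jot}\qquad\forall j,t,\ o\in\mathcal M_j,\ i\in o,\tag{3c}$$

$$\sum_{o\in\mathcal M_j}z_{joitl}\le y_{itl},\qquad\sum_{o\in\mathcal M_j}q_{jot}\le1\qquad\forall j,i,t,l.\tag{3d}$$

For single-mode products, $V^{\rm PLR}=V^{\rm PL}$ (Vossen and Zhang, 2015; Kunnumkal and Talluri, 2016a).

Model (3) is the strongest reduction that describes one product and one period at a time. To see this, fix $j$, $t$ and a feasible solution, and draw $u_j$ according to $q$. If $u_j=o$ contains $i$, draw $x_i=l$ with probability proportional to $z_{joitl}$. Otherwise, draw it with probability proportional to $y_{itl}-\sum_oz_{joitl}$. The resulting pair $(x,u_j)$ is feasible and has all the prescribed probabilities.

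**Lemma 1.** $V^{\rm DP}\le V^{\rm PL}\le V^{\rm PLR}\le V^{\rm DLP}$.

*Proof.* An optimal policy induces a flow, and a flow induces a solution of (3) with the same revenue. Given a solution of (3), put $w_{jo}=\sum_tp_{jt}q_{jot}$. The demand constraints of (1) follow from (3d). By (3b) and (3c), the load on resource $i$ is $c_i-\sum_l l\,y_{i,\tau+1,l}\le c_i$. □

## 4. The Gap Between ALP and Reduction

### 4.1. Single-Resource Profiles

A *profile* for capacity $k$ consists of request probabilities $r_t\in[0,1]$ with $\sum_tr_t\le k$, and fares $\bar f_t\ge0$. Its fluid value is $R=\sum_tr_t\bar f_t$. Its optimal revenue is $H_1(k)$, where $H_{\tau+1}=0$ and

$$H_t(l)=H_{t+1}(l)+r_t\,\mathbb 1\{l\ge1\}\big(\bar f_t-\Delta H_{t+1}(l)\big)^+.\tag{4}$$

Each $H_t$ is nondecreasing and concave (Talluri and van Ryzin, 2004, Section 2.5).

A randomized policy declares before each period whether it is *open*. It may be open only if a unit remains, and it accepts a request exactly when it is open. Let $\gamma_k$ be the largest number such that, for every profile, some policy is open with probability at least $\gamma_k$ in every period. Put $\rho_k=1-e^{-k}k^k/k!$.

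Jiang *et al.* (2022) characterize $\gamma_k$ by a differential equation. For example, $\gamma_1=1/2$, $\gamma_2\approx0.6148$ and $\gamma_8\approx0.7887$. Their results, those of Alaei (2014), and Stirling's formula give

$$\frac1{e\sqrt k}\le1-\rho_k\le1-\gamma_k\le\frac1{\sqrt{k+3}}.\tag{5}$$

To *split* a profile $N$-fold means to replace each period $t$ by a block of $N$ periods with probability $r_t/N$ and fare $\bar f_t$.

**Lemma 2.** *For all $k\ge1$ and $\varepsilon>0$ there is a rational profile with $R>0$ and $H_1(k)\le(\gamma_k+\varepsilon)R$. There is also one with constant $r_t$ and $\bar f_t$ such that $H_1(k)\le(\rho_k+\varepsilon)R$. Splitting preserves $R$ and does not increase $H_1(k)$.*

*Proof.* See Appendix A. □

### 4.2. A Guarantee for the DLP

A flow can open all resources at the same time. The loss is therefore that of a single resource, however large the modes are.

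**Theorem 1.** *Every instance satisfies $V^{\rm PL}\ge(\min_i\gamma_{c_i})\,V^{\rm DLP}$. If demand is stationary and all capacities equal $k$, then $V^{\rm PL}\ge\rho_kV^{\rm DLP}$.*

*Proof.* Let $w$ solve (1). Put $q_{jo}=w_{jo}/\sum_tp_{jt}$, with $0/0=0$, and

$$r_{it}=\sum_jp_{jt}\sum_{o\in\mathcal M_j:\,i\in o}q_{jo}.$$

Then $r_{it}\le1$ and $\sum_tr_{it}\le c_i$. Suppose that each resource $i$ has a policy for $(r_{it})_t$ that is open in period $t$ with a probability $a_t$ not depending on $i$. Let $X_{it}$ be its remaining capacity and $B_{it}$ the indicator that it is open.

Define $P_t$ as follows. Draw one Bernoulli variable $B$ with mean $a_t$, and draw each $x_i$ from the law of $X_{it}$ given $B_{it}=B$. If $B=0$, reject all products. If $B=1$, all resources are nonempty, and we set $u_j=o$ with probability $q_{jo}$, independently of $x$.

Given $(x,B)$, resource $i$ loses a unit with probability $Br_{it}$, as it does under its own policy. Thus $(P_t)$ is a flow. Its revenue is $\sum_ta_t\sum_{j,o}p_{jt}f_jq_{jo}$.

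For the first claim, take $a_t=\gamma:=\min_i\gamma_{c_i}$. Each resource has a policy that is open with probability at least $\gamma$. To obtain exactly $\gamma$, simulate that policy on a virtual inventory and cancel its openings independently with the appropriate probability.

For the second claim, put $r=\min(1,k/\tau)$, so that $r_{it}\le r$. Add dummy requests to bring the request probability of each resource up to $r$. Keep the resource open until $k$ real or dummy requests have arrived. Then $a_t=\Pr[{\rm Bin}(t-1,r)<k]$, and the revenue is $V^{\rm DLP}\sum_ta_t/\tau$. If $\tau\le k$, every $a_t$ equals one. Otherwise,

$$\frac1\tau\sum_ta_t=\frac1k\,\mathbb E\min\{k,{\rm Bin}(\tau,k/\tau)\}\ge\rho_k,$$

where the inequality is Lemma 2.2 of Barman *et al.* (2022). □

### 4.3. Modes That Are of Little Use to the ALP

For $g\in\mathbb R^m$ and nonempty $S\subseteq\mathcal I$, let $g(S)$ be the average of $g$ over $S$. Let $\mathcal D$ be a distribution over mode sets whose modes all contain exactly $L$ resources, and put $N=m/L$. The *bias* of $\mathcal D$ is

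$$\eta(\mathcal D)=\max_{g\in[0,1]^m}\Big\{\mathbb E_{\mathcal M\sim\mathcal D}\max_{o\in\mathcal M}g(o)-g(\mathcal I)\Big\}.$$

It measures how well the choice of modes can direct demand toward favored resources.

A profile with $Nr_t\le1$ and the distribution $\mathcal D$ *induce* the following instance. All capacities equal $k$, and a product is a pair consisting of a mode set and a fare. In period $t$, a request arrives with probability $Nr_t$. Its fare is $\bar f_t$, and its mode set is drawn from $\mathcal D$.

**Lemma 3.** *The induced instance satisfies $V^{\rm PL}\le N\big(H_1(k)+\eta(\mathcal D)R\big)$.*

*Proof.* Write $\eta=\eta(\mathcal D)$ and take

$$v_t(x)=\frac1L\sum_iH_t(x_i)+N\eta\sum_{t'\ge t}r_{t'}\bar f_{t'}.\tag{6}$$

Fix $t$ and $x$, and put $g_i=\mathbb 1\{x_i\ge1\}(\bar f_t-\Delta H_{t+1}(x_i))^+\in[0,\bar f_t]$. By (4), the left side of (2) equals $Nr_t(g(\mathcal I)+\eta\bar f_t)$. Every available mode $o$ satisfies

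$$\Big(\bar f_t-\frac1L\sum_{i\in o}\Delta H_{t+1}(x_i)\Big)^+\le g(o).$$

The right side of (2) is therefore at most $Nr_t\,\mathbb E\max_{o\in\mathcal M}g(o)$. By the definition of $\eta$, (6) is feasible. □

### 4.4. Modes That Are of Full Use to the Reduction

The reduction lets each resource accept its share of a product in those states in which it has sold the least. The next lemma shows that this keeps its sales concentrated.

**Lemma 4.** *Let $h:[0,1]\to\mathbb R$ be concave and nondecreasing with $h(0)=0$, $h(1)=a$ and slopes at most $\lambda$. Suppose that $\lambda r_t\le1$ for all $t$ and $\sum_tr_t\le k$. For integers $n$, define $F_1(n)=\mathbb 1\{n\ge0\}$ and*

$$F_{t+1}(n)=F_t(n)-r_t\big[h(F_t(n))-h(F_t(n-1))\big].\tag{7}$$

*Then each $F_t$ is a distribution function on the nonnegative integers, and*

$$\sum_{n=0}^{k-1}F_t(n)\ge(1-a)k,\tag{8}$$

$$aF_t(n)\ge h(F_t(n-1))\qquad\forall n.\tag{9}$$

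*Proof.* Step (7) moves the mass $r_t[h(F_t(n))-h(F_t(n-1))]$ from $n$ to $n+1$. This amount lies between zero and the mass at $n$, and the total moved is $ar_t$. So $F_t$ is the distribution function of a variable $X\ge0$ with $\mathbb EX\le ak$. The left side of (8) equals $\mathbb E(k-X)^+$, which proves (8).

Put $D_t(n)=aF_t(n)-h(F_t(n-1))$, so that $D_1\ge0$. Fix $t$ and $n$, write $h_n=h(F_t(n))$, and let $\sigma\in[0,\lambda]$ be a supergradient of $h$ at $F_t(n-1)$. Concavity gives both

$$aF_{t+1}(n)\ge aF_t(n)-ar_t\sigma\big(F_t(n)-F_t(n-1)\big)$$

and

$$h(F_{t+1}(n-1))\le h_{n-1}-r_t\sigma(h_{n-1}-h_{n-2}).$$

Subtracting yields $D_{t+1}(n)\ge(1-r_t\sigma)D_t(n)+r_t\sigma D_t(n-1)$. Inequality (9) follows by induction on $t$. □

We now define the *partition instance* with parameters $O\ge2$, $L\ge1$ and $\varphi\in(0,1]$. It has $m=OL$ resources, so $N=O$. It is induced by a profile with $r_t\le1/O$ and the following distribution $\mathcal D$:

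- With probability $\varphi$, the mode set is a uniformly random partition of $\mathcal I$ into $O$ modes of size $L$.
- With probability $1-\varphi$, it consists of one uniformly random mode of size $L$. These products are omitted if $\varphi=1$.

**Lemma 5.** *The partition instance satisfies $V^{\rm DLP}=OR$ and*

$$V^{\rm PL}\le O\Big(H_1(k)+\varphi R\sqrt{O/(4L)}\Big).\tag{10}$$

*For $a\in(0,1)$, define $F_t$ by (7) with*

$$h(s)=(1-\varphi)\min(a,s)+\varphi\min(a,Os).$$

*Then $V^{\rm PLR}\ge aV^{\rm DLP}$ if $F_t(k-1)\ge a$ for all $t$. When $\varphi=1$, it suffices that $F_t(k-1)\ge a/O$ for all $t$.*

*Proof.* Accepting all demand and dividing it equally among the modes puts the load $\sum_tr_t\le k$ on each resource. Hence $V^{\rm DLP}=OR$.

For $g\in[0,1]^m$ and a uniformly random mode $o$ of size $L$, the variable $g(o)$ has mean $g(\mathcal I)$ and variance at most $1/(4L)$. For a random partition, it follows that

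$$\mathbb E\max_o\big(g(o)-g(\mathcal I)\big)\le\Big(\mathbb E\sum_o\big(g(o)-g(\mathcal I)\big)^2\Big)^{1/2}\le\sqrt{O/(4L)}.$$

The single-mode products contribute no bias, so Lemma 3 gives (10).

For the reduction, let $q_{jot}=a$ for single-mode products and $q_{jot}=a/O$ for partition products. With $n=k-l$, put

$$y_{itl}=F_t(n)-F_t(n-1),\qquad z_{joitl}=\min\{q_{jot},F_t(n)\}-\min\{q_{jot},F_t(n-1)\}\quad(i\in o).$$

The assumption on $F_t(k-1)$ makes this $z$ vanish at $l=0$ and gives (3c). Constraints (3d) hold because the modes of a product are disjoint.

In period $t$, resource $i$ lies in the mode of a single-mode request with probability $(1-\varphi)r_t$. It lies in one mode of a partition request with probability $\varphi Or_t$. Thus (3b) is the recursion (7). Every product is accepted with probability $a$, so the revenue is $aOR$. □

### 4.5. The Worst-Case Ratio

**Theorem 2.** *For all $k\ge1$, $O\ge2$ and $\varepsilon>0$, there is an instance with all capacities equal to $k$ and $O$ disjoint modes per product such that $V^{\rm DLP}>0$,*

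$$V^{\rm PL}\le(\gamma_k+\varepsilon)V^{\rm DLP}\qquad\text{and}\qquad V^{\rm PLR}\ge\frac{(O-1)k}{(O-1)k+1}\,V^{\rm DLP}.$$

*Proof.* Take the profile of Lemma 2 for $\varepsilon/2$ and split it $O$-fold. Form the partition instance with $\varphi=1$ and $L\ge O/\varepsilon^2$. The first inequality follows from (10).

Let $a=(O-1)k/((O-1)k+1)$, and suppose that $F_t(k-1)<a/O$ for some $t$. Then (9) gives $F_t(n+1)-F_t(n)\ge(O/a-1)F_t(n)$ for all $n\le k-1$. Summing these inequalities yields

$$\sum_{n=0}^{k-1}F_t(n)\le\frac a{O-a}<\frac a{O-1}=(1-a)k.$$

This contradicts (8), so Lemma 5 gives the second inequality. □

Let $G(k,O)$ be the supremum of $V^{\rm PLR}/V^{\rm PL}$ over instances with positive revenue, all capacities equal to $k$, and at most $O$ modes per product. Lemma 1, Theorems 1 and 2, and (5) give the main conclusion of this section.

**Corollary 1.** *For all $k\ge1$ and $O\ge2$,*

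$$\frac{(O-1)k}{(O-1)k+1}\cdot\frac1{\gamma_k}\le G(k,O)\le\frac1{\gamma_k}.$$

*In particular, $\sup_OG(k,O)=1/\gamma_k$, and $(G(k,2)-1)/(1/\gamma_k-1)\to1$ as $k\to\infty$.*

Since $G(k,1)=1$, for large $k$ almost the entire loss occurs between one mode and two.

## 5. Restricted Product Designs

Following Sayah (2015), we call an instance *nested* if every mode of a multi-mode product is also the mode of a single-mode product. The multi-mode products are then flexible products in the sense of Gallego and Phillips (2004).

### 5.1. Flexible Products on a Fixed Network

For Theorem 2 to exhibit a gap of order $1/\sqrt k$, the modes in its proof must grow with $k$. This can be avoided by letting only a share of order $1/\sqrt k$ of the requests be flexible.

**Theorem 3.** *Let $0<\varepsilon<1/e$ and $L=\lceil512/\varepsilon^8\rceil$. For every $k>256/\varepsilon^6$, there is a nested instance with $2L$ resources of capacity $k$ and at most two modes per product such that $V^{\rm DLP}>0$,*

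$$V^{\rm PL}\le\Big(\gamma_k+\frac\varepsilon{\sqrt k}\Big)V^{\rm DLP}\qquad\text{and}\qquad V^{\rm PLR}\ge\Big(1-\frac\varepsilon{\sqrt k}\Big)V^{\rm DLP}.$$

*The reduction therefore closes at most the fraction $e\varepsilon/(1-e\varepsilon)$ of the gap $V^{\rm DLP}-V^{\rm PL}$.*

*Proof.* Put $\delta=\varepsilon/\sqrt k$, $a=1-\delta$ and $\varphi=16/(\varepsilon^3\sqrt k)<1$. Take the profile of Lemma 2 for $\delta/2$, split it twofold, and form the partition instance with $O=2$. This instance is nested. Since $\varphi/\sqrt{2L}\le\delta/2$, (10) gives the first inequality.

Suppose that $F_t(k-1)<a$ for some $t$. For $s<a$ we have $h(s)=s+\varphi\min(s,a-s)\ge s+\varphi s(a-s)$. Hence (9) gives

$$F_t(n+1)-F_t(n)\ge\big[\delta+\varphi(a-F_t(n))\big]F_t(n)\qquad\forall n\le k-1.$$

Let $\omega=\sqrt{\delta/\varphi}$, and sum this inequality separately over two ranges of indices $0\le n\le k-1$.

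- Where $F_t(n)\le a-\omega$, the bracket is at least $\varphi\omega$, and the increments total at most $1$.
- Where $F_t(n)>a-\omega$, the bracket is at least $\delta$, and the increments total at most $\delta+\omega$.

It follows that

$$\sum_{n=0}^{k-1}F_t(n)\le\frac1{\varphi\omega}+\frac{\delta+\omega}\delta=1+\frac2{\sqrt{\varphi\delta}}=1+\frac{\varepsilon\sqrt k}2<\delta k.$$

This contradicts (8), so Lemma 5 gives the second inequality. The last claim follows from (5). □

### 5.2. Flexible Products with Single-Resource Modes

By Theorem 1 and (5), the DLP approximates the ALP with a relative error of order $1/\sqrt k$. This order cannot be improved even for a choice between two parallel flights.

**Theorem 4.** *Consider nested instances with all capacities equal to $k$, unit fares, at most two modes per product, and one resource per mode. There is an absolute constant $\kappa>0$ such that, for every fixed $k\ge1$:*

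*(i) some such instance with three resources has $V^{\rm PLR}/V^{\rm PL}\ge1+1/(576\sqrt k)$;*

*(ii) it is NP-hard to approximate $V^{\rm PL}$ on these instances within a factor $1+\kappa/\sqrt k$.*

*Proof.* Let the resources be the vertices of a regular graph whose maximum cut contains the fraction $\mu$ of its edges. Fix $0<\delta\le1/48$ and $0<s\le\delta\sqrt k$. The horizon has two phases.

In the first phase, each resource has $2k-1$ periods of its own. In each of them, its single-mode product is requested with probability $1/2$. Its demand $Y\sim{\rm Bin}(2k-1,1/2)$ satisfies $\Pr[Y<k]=1/2$, and every point probability of $Y$ is at most $\binom{2k}k4^{-k}\le1/\sqrt k$. Put $A=\mathbb E\min(k,Y)$.

The second phase has $mk$ periods. Put $r=s/(mk)$. In each period, a uniformly random edge is requested with probability $mr$, and its two endpoints are the modes. We show that

$$A+\frac{s(1+\mu)}2-4\delta s\le\frac{V^{\rm PL}}m\le A+\frac{s(1+\mu)}2,\qquad\frac{V^{\rm PLR}}m\ge A+s-4\delta s.\tag{11}$$

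*Upper bound.* Let $g\in[0,1]^m$, and let $ii'$ be a random edge. Regularity gives $\mathbb E\max(g_i,g_{i'})-g(\mathcal I)=\frac12\mathbb E|g_i-g_{i'}|$. Integrating over the threshold cuts of $g$ bounds this by $\mu/2$.

So (6), with $L=1$ and $\eta=\mu/2$, satisfies (2) in the second phase. Extend it through the first phase by applying (4) to each resource in its own periods. Then (2) holds there with equality. All fares are one, so for an independent $Y'\sim{\rm Bin}(mk,r)$,

$$V^{\rm PL}/m\le\mathbb E\min(k,Y+Y')+s\mu/2\le A+s/2+s\mu/2.$$

*Lower bounds.* In the first phase, accept all requests while capacity remains. In any continuation as a flow or as a solution of (3), at most the fraction $2r$ of the mass at each capacity level moves down per period. A resource is therefore empty with probability at most

$$\Pr[Y+Y''\ge k]\le\frac12+\frac{\mathbb EY''}{\sqrt k}\le\frac12+2\delta,$$

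where $Y''\sim{\rm Bin}(mk,2r)$ is independent of $Y$. Thus every resource is nonempty with probability at least $a=1/2-2\delta$ throughout.

In the reduction, we can therefore set $q_{jot}=a$ for both modes of every edge, with $z_{joitl}$ proportional to $y_{itl}$ for $l\ge1$. The second phase then earns $2ams$.

For a flow, fix a maximum cut. In each period select one side with probability $a$, the other side with probability $a$, and otherwise neither. Couple each $x_i$ with this choice so that $x_i\ge1$ whenever its side is selected. Serve every edge that has an endpoint on the selected side by such an endpoint. The second phase earns $ams(1+\mu)$, which completes the proof of (11).

Note also that $V^{\rm PL}\le V^{\rm DLP}\le mk$. For (i), take a triangle, so that $\mu=2/3$, with $\delta=1/48$ and $s=\sqrt k/48$. Then $V^{\rm PLR}-V^{\rm PL}\ge ms/12=m\sqrt k/576$.

For (ii), take a rational $\delta$, $s=\delta\lfloor\sqrt k\rfloor$ and $\kappa=\delta^2$. If $V^{\rm PL}\le U\le(1+\kappa/\sqrt k)V^{\rm PL}$, then by (11) the number $2(U/m-A)/s-1$ lies within $8\delta$ of $\mu$. Maximum cut in cubic graphs is NP-hard to approximate within some constant factor (Alimonti and Kann, 2000). Since $\mu\ge1/2$, a sufficiently small absolute $\delta$ proves the claim. □

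For $k=1$, separable functions are affine functions with an intercept, and every solution of (3) gives a solution of Sayah's affine reduction. The triangle instance is nested and has discount factor one. Part (i) thus shows that the zero-gap statement for flexible products in Sayah (2015, Section 5) needs further assumptions.

## 6. Limits to Strengthening the Reduction

One might hope to repair the instances of Section 4 by adding valid inequalities. We now show that no efficient method improves the worst-case ratio.

### 6.1. Label Cover

A label cover instance consists of a biregular bipartite graph $(W_0,W,E)$, label sets $\mathcal A$ and $\mathcal B$, and a map $\pi_e:\mathcal A\to\mathcal B$ for each edge. A labeling $\ell$ assigns labels from $\mathcal A$ to $W_0$ and labels from $\mathcal B$ to $W$. It satisfies the edge $e=(v,w)$ if $\pi_e(\ell(v))=\ell(w)$.

We use the following consequence of the PCP theorem and parallel repetition (Arora *et al.*, 1998; Raz, 1998; see Feige, 1998, Section 2). There is an absolute constant $c_0>0$ such that, for every fixed integer $\nu\ge1$, it is NP-hard to distinguish two cases for instances with $|\mathcal A|=7^\nu$ and $|\mathcal B|=2^\nu$:

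- some labeling satisfies all edges;
- no labeling satisfies more than the fraction $2^{-c_0\nu}$ of the edges.

### 6.2. The Approximation Threshold

**Theorem 5.** *Fix $k\ge1$ and $\varepsilon>0$. Given an instance with all capacities equal to $k$ and a number $K>0$, it is NP-hard to distinguish*

$$V^{\rm DP}\ge(1-\varepsilon)K\qquad\text{from}\qquad V^{\rm PL}\le(\gamma_k+\varepsilon)K,$$

*provided that $2\varepsilon<1-\gamma_k$. This holds even if the number of modes per product and the size of the modes are bounded by constants depending on $k$ and $\varepsilon$.*

*Proof.* It suffices to obtain $\gamma_k+3\varepsilon$ in the second case and then rescale $\varepsilon$. Fix the profile $(r_t,\bar f_t)$ of Lemma 2 for $\varepsilon$. Let $\nu$ be a large constant, and put $d=\nu^2$ and $Q=\nu^6$. Write $[n]=\{1,\dots,n\}$.

*Construction.* Given a label cover instance, create a resource for each triple $(s,w,\xi)\in[d]\times W\times[Q]^{\mathcal B}$. For $\beta\in\mathcal B$ and $q\in[Q]$, define the *cell*

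$$C(s,w,\beta,q)=\{(s,w,\xi):\xi_\beta=q\}.$$

To draw a mode set from $\mathcal D$, choose $v\in W_0$ uniformly. Then choose $d$ edges $e_s=(v,w_s)$ at $v$, independently and uniformly. The modes are

$$\bigcup_{s=1}^dC\big(s,w_s,\pi_{e_s}(\alpha),q_s\big),\qquad\alpha\in\mathcal A,\quad q_1,\dots,q_d\in[Q].\tag{12}$$

Every mode has $L=dQ^{|\mathcal B|-1}$ resources, so $N=Q|W|$. By biregularity, each $w_s$ is uniform on $W$.

Split the profile $N$-fold and take the induced instance. Its block $t$ has $N$ periods, each with request probability $r_t$ and fare $\bar f_t$. Put $K=NR$. The construction takes polynomial time.

*Completeness.* Suppose that $\ell$ satisfies all edges, and use only modes with $\alpha=\ell(v)$. Such a mode consists of one freely chosen cell $C(s,w_s,\ell(w_s),q_s)$ for each $s$. The cells $C(s,w,\ell(w),q)$ are pairwise disjoint. Each pair $(s,w)$ therefore acts as one resource of capacity $Qk$.

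Accept a request in block $t$ if, for every $s$, it is among the first $\lfloor Qr_t\rfloor$ requests of that block that involve $(s,w_s)$. This policy is feasible because $\sum_tr_t\le k$.

The number of requests in block $t$ that involve a given pair is binomial, with mean $Qr_t$ and variance at most $Q$. Its expected excess over $\lfloor Qr_t\rfloor$ is at most $\sqrt Q+1\le2\sqrt Q$. Hence at most $2d|W|\sqrt Q=2N/\nu$ requests per block are rejected in expectation. For large $\nu$,

$$V^{\rm DP}\ge N\Big(R-\frac2\nu\sum_t\bar f_t\Big)\ge(1-\varepsilon)K.$$

*Soundness.* Suppose that no labeling satisfies more than the fraction $2^{-c_0\nu}$ of the edges. We show that $\eta(\mathcal D)\le2\varepsilon$.

Fix $g\in[0,1]^m$. Let $\bar g(s,w)$ be its average over the resources $(s,w,\cdot)$, and put

$$\hat g(s,w,\beta,q)=g\big(C(s,w,\beta,q)\big)-\bar g(s,w).$$

The coordinates of a uniformly random $\xi$ are independent. The functions $\xi\mapsto\hat g(s,w,\beta,\xi_\beta)$ are therefore projections of $g_{(s,w,\cdot)}$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_{\beta,q}\hat g(s,w,\beta,q)^2\le Q$. Consequently, the list

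$$\Lambda(w)=\{\beta:\hat g(s,w,\beta,q)>\varepsilon\text{ for some }s\text{ and }q\}$$

has at most $dQ/\varepsilon^2$ elements.

For $v\in W_0$, let $\theta(v)=\max_\alpha\Pr[\pi_e(\alpha)\in\Lambda(w)]$, where $e=(v,w)$ is a uniformly random edge at $v$. Label each $v$ by a maximizer. Label each $w$ by a uniformly random element of $\Lambda(w)$, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $\varepsilon^2\,\mathbb E\theta(v)/(dQ)$. Hence

$$\mathbb E\theta(v)\le\nu^82^{-c_0\nu}/\varepsilon^2.$$

Since $\hat g\le1$, the average of $g$ over the mode (12) is at most

$$\frac1d\sum_s\bar g(s,w_s)+\varepsilon+\frac1d\sum_s\mathbb 1\{\pi_{e_s}(\alpha)\in\Lambda(w_s)\}.$$

The first term does not depend on the mode, and its expectation is $g(\mathcal I)$. The last term depends on the mode only through $\alpha$. For fixed $v$ and $\alpha$, it is an average of $d$ independent indicators with mean at most $\theta(v)$. By the maximal inequality that follows from Hoeffding's lemma, its expected maximum over $\alpha$ is at most $\theta(v)+\sqrt{\ln|\mathcal A|/(2d)}$. Therefore

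$$\eta(\mathcal D)\le\varepsilon+\frac{\nu^82^{-c_0\nu}}{\varepsilon^2}+\sqrt{\frac{\ln7}{2\nu}}\le2\varepsilon$$

for large $\nu$. Lemmas 2 and 3 give $V^{\rm PL}\le(\gamma_k+3\varepsilon)K$. The choice of $\nu$ depends only on $k$ and $\varepsilon$. □

**Corollary 2.** *Fix $k$ and a constant $C$, and assume ${\rm P}\ne{\rm NP}$. There is a polynomial-time computable bound $U$ with*

$$V^{\rm DP}\le U\le C\,V^{\rm PL}$$

*on all instances with capacities $k$ if and only if $C\ge1/\gamma_k$. For stationary instances, such a bound exists if and only if $C\ge1/\rho_k$. The DLP attains both thresholds.*

*Proof.* Sufficiency follows from Lemma 1 and Theorem 1. If $C<1/\gamma_k$, choose $\varepsilon$ small enough that Theorem 5 applies and $C(\gamma_k+\varepsilon)<1-\varepsilon$. Then $U$ separates its two cases. For stationary instances, repeat the proof of Theorem 5 with the constant profile of Lemma 2, which induces stationary demand. □

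The corollary requires only that $U$ be a valid upper bound on the optimal revenue. It thus covers cutting planes, extended formulations and richer basis functions, whenever the resulting bound is computed in polynomial time. With the constant profile, Theorems 2 and 3 also hold for stationary demand, with $\rho_k$ in place of $\gamma_k$.

## 7. Conclusion

Multiple modes remove the worst-case advantage of the piecewise-linear reduction over the DLP. With capacities $k$, both have worst-case ratio $1/\gamma_k$ to the ALP, and no efficiently computable upper bound guarantees a smaller constant unless P = NP. Cuts can still help on particular instances, as Sayah's experiments show for the affine model.

Two questions remain open. Corollary 1 determines $G(k,O)$ for finite $O$ only up to a factor $1+1/((O-1)k)$. Also, the sharp hardness threshold uses many modes per product. For two modes, we have determined the order $1/\sqrt k$ of the inapproximability but not its constant.

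## Appendix

### A. Proof of Lemma 2

For a fixed horizon there are finitely many deterministic policies, and their opening probabilities $a_t$ are polynomials in $r$. The vectors $(a_t)$ of randomized policies form the convex hull of these finitely many vectors.

By the definition of $\gamma_k$, there is an $r$ with $\max_a\min_ta_t<\gamma_k+\varepsilon$. By continuity, we may take all $r_t$ positive and rational. The minimax theorem gives weights $\omega_t\ge0$ with sum one such that $\max_a\sum_t\omega_ta_t<\gamma_k+\varepsilon$. The inequality is strict, so the weights may be taken rational. With $\bar f_t=\omega_t/r_t$, we obtain $R=1$ and $H_1(k)<\gamma_k+\varepsilon$.

For the constant profile, take $r_t=k/\tau$ and $\bar f_t=1$. Then $R=k$, and as $\tau\to\infty$,

$$H_1(k)=\mathbb E\min\{k,{\rm Bin}(\tau,k/\tau)\}\to\mathbb E\min\{k,{\rm Poisson}(k)\}=\rho_kk.$$

Splitting clearly preserves $R$. Let $H'_t$ be the value function of the split profile at the start of block $t$, and assume inductively that $H'_{t+1}\le H_{t+1}$. Consider any policy that starts block $t$ with $l\ge1$ units and sells a random number $S$ of them in the block. Then $\mathbb ES\le r_t$, and concavity of $H_{t+1}$ gives

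$$\bar f_tS+H'_{t+1}(l-S)\le H_{t+1}(l)+S\big(\bar f_t-\Delta H_{t+1}(l)\big)^+.$$

Taking expectations and using (4) yields $H'_t(l)\le H_t(l)$. Both functions vanish at $l=0$, which completes the induction. □
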